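# Convergence of Flow Map Training Beyond MeanFlow: A Sharp Threshold for Lagrangian Self-Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow maps are commonly trained by penalizing the residual of an Eulerian or a Lagrangian identity, with objectives that differ mainly in where they stop gradients. Functional gradient flow is known to recover the true flow map when the whole regression target is frozen, as in MeanFlow. The same question was left open for Lagrangian self-distillation (LSD), Terminal Velocity Matching (TVM) and Eulerian self-distillation (ESD), which backpropagate through a time derivative. We answer it for all three. LSD and TVM converge from every initialization, in every dimension and for every sampling density, if the integrated anisotropy of the velocity is below $\pi/2$. The constant $\pi/2$ is optimal, and convergence can fail even for standard flow matching with a planar Gaussian mixture. An exponential weight in time restores convergence for every Lipschitz velocity. These guarantees allow the teacher to be learned together with the flow map. The ESD flow, in contrast, is ill-posed for every nonzero smooth velocity. We also prove global exponential convergence for both distillation objectives without stop gradients.

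## 1 Introduction

Flow matching generates samples by integrating a learned velocity field (Lipman et al., 2023; Albergo and Vanden-Eijnden, 2023). Consistency models and flow maps avoid this integration by learning the solution operator directly (Song et al., 2023; Boffi et al., 2025a; Geng et al., 2025). Most of their objectives contain stop gradient operators, so training need not decrease any loss.

Nath et al. (2026, Theorem 1) and Shen et al. (2026) proved that functional gradient flow nevertheless converges for the MeanFlow and Lagrangian objectives. These objectives freeze every derivative of the model. The dynamics are then transport equations, which can be solved along characteristics.

The original LSD and ESD objectives (Boffi et al., 2025b) and TVM (Zhou et al., 2026) let the gradient pass through a time derivative. Their dynamics are second-order systems, to which characteristics do not apply. Nath et al. pose their convergence as an open problem.

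**Contributions.** We extend the convergence theorem to these objectives where it holds, and show where it fails.

1. **Convergence.** LSD and TVM converge globally when the anisotropy $\Lambda(v)$ of the velocity is below $\pi/2$, when the true maps are gradients, or when the loss is suitably weighted in time (Theorem 1). The theorem allows a learned teacher, also for the two objectives studied before, and it covers the two objectives without stop gradients.
2. **Sharpness.** For every sampling density, the constant $\pi/2$ cannot be increased. Failure also occurs for the exact flow matching velocity of a Gaussian mixture (Theorem 2).
3. **Ill-posedness of ESD.** The ESD flow has no solution for a dense set of initializations (Theorem 3).

**Organization.** Section 2 recalls the objectives. Section 3 states the results, and Section 4 relates them to earlier work. The proofs are in the appendices.

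## 2 Background and preliminaries

**Flow matching.** Let $x_0\sim\mathcal N(0,I)$ and $x_1\sim p_{\rm data}$ be independent, and let $p_t$ be the law of $x_t=(1-t)x_0+tx_1$. The flow matching velocity is $v(x,t)=\mathbb E[x_1-x_0\mid x_t=x]$. Unless stated otherwise, we allow a general velocity $v:\mathbb R^d\times[0,1]\to\mathbb R^d$.

**Flow maps.** Let $\Delta=\{0\le s\le t\le1\}$. The true flow map is defined on $\mathbb R^d\times\Delta$ by
$$\partial_t\Phi^\star(x,s,t)=v(\Phi^\star(x,s,t),t),\qquad \Phi^\star(x,s,s)=x .$$
A model is written $\Phi=x+(t-s)u$, where $u$ is its average velocity. We write $u^\star$ for the average velocity of $\Phi^\star$, and $\nabla$ for the derivative in $x$.

**Learning flow maps.** Given a teacher velocity $b$, the Eulerian and Lagrangian residuals are
$$R^{\rm E}=\partial_s\Phi+(\nabla\Phi)\,b(x,s),\qquad R^{\rm L}=\partial_t\Phi-b(\Phi,t),$$
where $\partial_s\Phi=-u+(t-s)\partial_su$ and $\partial_t\Phi=u+(t-s)\partial_tu$. Each objective below has the value $\frac12\int\rho\,|R|^2$, for a sampling density or weight $\rho(x,s,t)$. They differ in which terms receive a gradient.

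| The gradient passes through | $R^{\rm E}$ | $R^{\rm L}$ |
|---|---|---|
| only the term $\mp u$ of the time derivative | MeanFlow | Lagrangian |
| the whole time derivative, and nothing else | ESD | LSD, TVM |
| every occurrence of $\Phi$ | EMD | LMD |

The first row with $b=v$ is the setting of Nath et al. With $b$ equal to the model's diagonal $u(x,t,t)$, it gives the slim ESD and slim LSD objectives of Shen et al. In the second row, ESD and LSD use the diagonal as teacher, and TVM uses its exponential moving average. The last row is Eulerian and Lagrangian map distillation from a fixed teacher (Boffi et al., 2025a).

## 3 Theoretical analysis of the training dynamics

Section 3.1 specifies the dynamics. Section 3.2 gives the convergence theorem, and Section 3.3 shows its limits.

### 3.1 Setting

**Inner product and gradients.** As in Nath et al., we use exact gradients with respect to $u$ in $L^2(\mathbb R^d\times\Delta)$. The optimization time is $\tau$, and the teacher at time $\tau$ is $b=v_\tau$.

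**Gradient flow.** The first row of the table gives
$$\partial_\tau\Phi_\tau=(t-s)\rho R^{\rm E},\qquad \partial_\tau\Phi_\tau=-(t-s)\rho R^{\rm L},\tag{1}$$
for which we consider classical solutions. Integration by parts in the second row gives
$$\partial_\tau\Phi_\tau=(t-s)^2\,\partial_t\big(\rho\,[\partial_t\Phi_\tau-v_\tau(\Phi_\tau,t)]\big)\qquad\text{(LSD, TVM)},\tag{2}$$
$$\partial_\tau\Phi_\tau=(t-s)^2\,\partial_s\big(\rho\,[\partial_s\Phi_\tau+(\nabla\Phi_\tau)v_\tau(x,s)]\big)\qquad\text{(ESD)}.\tag{3}$$
Equation (2) carries the natural boundary condition $R^{\rm L}=0$ at $t=1$.

The LSD, TVM and LMD flows split into independent problems on the *fibers* $\{(x,s)\}\times[s,1]$. The EMD flow splits in the same way along trajectories of $v$. We solve these flows on every fiber in the usual weak sense, specified in Appendices A and B.3.

### 3.2 Convergence of the gradient flow

**Assumption 1 (Velocity and density).** The functions $v$ and $\nabla v$ are continuous, and $\|\nabla v\|\le L$ in operator norm. The weight $\rho$ is continuous and positive on $\mathbb R^d\times\Delta$.

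**Assumption 2 (Initialization).** The function $u_0$ is $C^1$ on $\mathbb R^d\times\Delta$.

**Assumption 3 (Teacher).** The function $v_\tau(x,t)$ is jointly continuous. It is Lipschitz in $x$, uniformly in $t$ and in bounded $\tau$. The difference $v_\tau-v$ is uniformly bounded, and for every compact $K$,
$$\varepsilon_K(\tau):=\sup_{K\times[0,1]}|v_\tau-v|\longrightarrow0\quad\text{as }\tau\to\infty .$$

Assumption 3 covers self-distillation. The diagonal is a null set of $\Delta$, so we treat it as a separate function, trained in its own $L^2$ space on the flow matching loss with a continuous density $\rho_{\rm d}>0$. Then $v_\tau-v=e^{-\tau\rho_{\rm d}}(v_0-v)$. Suppose that $v_0-v$ is bounded and that $v_0-v$ and $\rho_{\rm d}$ are uniformly Lipschitz in $x$. Then Assumption 3 holds with exponentially decaying $\varepsilon_K$, both for this teacher and for its moving average.

We define the **anisotropy** of $v$ by
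$$\Lambda(v)=\inf_{a\in C([0,1])}\int_0^1\sup_x\|\nabla v(x,t)-a(t)I\|\,dt .$$
It is at most $L$, and it ignores uniform expansion or contraction of any strength.

**Theorem 1.** *Let Assumptions 1–3 hold, and consider one of the following objectives.*

1. *The MeanFlow or Lagrangian objective, with teacher $v_\tau$.*
2. *LSD or TVM, with teacher $v_\tau$, under at least one of these conditions:*
   - *(a) $\Lambda(v)<\pi/2$;*
   - *(b) $\nabla\Phi^\star(x,0,t)$ is symmetric for all $x$ and $t$;*
   - *(c) $e^{2Lt}\rho(x,s,t)$ is nonincreasing in $t$.*
3. *EMD or LMD, with $v_\tau=v$. For LMD, assume also that $\nabla^2v$ exists and is continuous.*

*In cases 2 and 3 the gradient flow has a unique global solution. In all cases, for every compact $K\subset\mathbb R^d$ there are $C,\gamma>0$ and a compact $K'$ such that, for $\tau\ge2$,*
$$\boxed{\ \sup_{K\times\Delta}|\Phi_\tau-\Phi^\star|\le Ce^{-\gamma\tau}+C\sup_{0\le\sigma\le\tau}e^{-\gamma(\tau-\sigma)}\varepsilon_{K'}(\sigma).\ }\tag{4}$$
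*Thus $\Phi_\tau\to\Phi^\star$ locally uniformly. The rate is exponential if the teacher is exact or converges exponentially.*

The proof is in Appendices B.1–B.3. Case 1 with $v_\tau=v$ is the result of Nath et al., who need only a locally Lipschitz velocity for pointwise convergence.

The main difficulty is case 2(a), a global statement about a nonlinear system that is not a gradient flow in the usual sense. We transport the error to a midpoint of the true trajectory and call the result $z$. This change of variable turns vectors by an angle of at most $\Lambda/2$. We then test (2) against $z+\mathcal Hz$, where $\mathcal H$ is the Hilbert transform in optimization time. This function makes an angle $\pi/4$ with $z$, which controls the diffusion term, and with $\mathcal Hz$, which controls the $\tau$-derivative. Both terms have the right sign as long as $\Lambda/2+\pi/4<\pi/2$.

**Comments on the conditions.** Condition (b) holds in dimension one, for Gaussian data, and for displacement interpolations of optimal transport. Condition (c) can be enforced for any velocity satisfying Assumption 1. With uniformly sampled times, it suffices to multiply the loss by $e^{-2L(t-s)}$. Condition (a) gives a criterion on the data that does not depend on the dimension.

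**Corollary 1.** *Let $p_{\rm data}\propto e^{-\varphi}$ with $\varphi\in C^2$ and $\alpha I\preceq\nabla^2\varphi\preceq\kappa\alpha I$ for some $\alpha>0$. Its flow matching velocity satisfies Assumption 1, and $\Lambda(v)\le\frac14\log\kappa$. Hence Theorem 1 applies to LSD and TVM, for every continuous positive $\rho$, whenever $\kappa<e^{2\pi}\approx535$.*

### 3.3 Instability and ill-posedness

The next result shows that condition (a) cannot be relaxed, even with an exact teacher. We write $x^\perp$ for the rotation of $x\in\mathbb R^2$ by a right angle.

**Theorem 2.** *Let $d=2$, let $\rho$ be continuous and positive, and consider the flow (2) with $v_\tau=v$. In each case below, the conclusion holds for all $(x,s)$ in some neighborhood of $(0,0)$ in $\mathbb R^2\times[0,1)$.*

1. *Let $\theta\in(\pi/2,\pi)$ and $v(x,t)=nx+\theta x^\perp$ with $n$ large, so that $\Lambda(v)=\theta$. There is a smooth compactly supported $w_0$ with the following property. If $u_0=u^\star+\epsilon w_0$ with $\epsilon\ne0$, then $\|(u_\tau-u^\star)(x,s,\cdot)\|_{L^2}$ grows exponentially, and $\limsup_{\tau\to\infty}\sup_t|\Phi_\tau-\Phi^\star|(x,s,t)=\infty$.*
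2. *There is a finite mixture of Gaussians with identity covariance whose flow matching velocity satisfies Assumption 1 and has the following property. The initial errors $(u_0-u^\star)(x,s,\cdot)$ for which $\sup_t|\Phi_\tau-\Phi^\star|(x,s,t)\to0$ form a meagre subset of $C^\infty([s,1];\mathbb R^2)$.*

*Both conclusions persist when $\rho$ is multiplied by a positive continuous function of $(x,s)$, such as $p_s(x)$.*

The proof is in Appendix B.5. It shows that, under strong expansion, the slowest modes of training are governed by the Jacobian $\nabla\Phi^\star(x,s,1)$. They grow when this Jacobian has an eigenvalue with negative real part. The Lagrangian and LMD objectives have the same loss value as LSD and converge in both examples, so the failure is caused by the placement of the stop gradient.

For ESD, the obstruction is present however small the velocity is.

**Theorem 3.** *Let $v_\tau=v$. Suppose that $v$ and $\rho>0$ are smooth near an interior point $(x,s,t)$ of $\mathbb R^d\times\Delta$ with $v(x,s)\neq0$. For every $u_0$ and every integer $m\ge1$, there are arbitrarily small $C^m_c$ perturbations of $u_0$ for which (3) has no distributional solution in $C([0,\tau_1];L^1_{\rm loc})$, for any $\tau_1>0$.*

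The second-order part of (3) is a positive multiple of $\partial_s(\partial_s+v\cdot\nabla)$, which acts as a backward heat operator in some directions. The proof is in Appendix B.6.

## 4 Related work

**Flow maps.** The closest results are those of Nath et al. (2026) and Shen et al. (2026), which concern objectives with a fully frozen target. For self-distillation, Shen et al. initialize the diagonal at the true velocity. They also note that the original LSD placement, shared by TVM, lies outside their stop gradient regression principle. Boffi et al. (2025b) and Zhou et al. (2026) bound the Wasserstein error by the value of the loss, but do not show that training reduces it. Theorem 3 is consistent with the instability of Eulerian training reported by Boffi et al.

**Parabolic equations and feedback systems.** Testing a parabolic equation against a function plus its Hilbert transform goes back to Kaplan (1966); see Fontes (2009) for nonlinear equations. Angle conditions for nonlinear feedback stability appear in Chen et al. (2021) and Chaffey et al. (2023), and our continuation step follows Megretski and Rantzer (1997). Bounding a turning angle by the integral of a matrix norm is an idea used by Moan and Niesen (2008). The new step here is to apply the Hilbert transform after conjugating by the nonlinear flow from a midpoint, which gives the optimal constant.

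**Other ingredients.** The energy used for condition (b) is of the type in Alt and Luckhaus (1983). Condition (c) resembles causal weighting for physics-informed networks (Wang et al., 2024). The mixture in Theorem 2 exploits noncommuting Hessians, as in Tanana (2021) and Lavenant and Santambrogio (2022). Passing from instability to generic nonconvergence follows the classical stable manifold argument (Henry, 1981). Theorem 3 uses the method of Lax (1957) and Mizohata (1961).

## 5 Conclusion

In function space, freezing the entire target and freezing nothing both lead to the true flow map. The intermediate placement is less robust. For the Lagrangian identity, convergence is guaranteed below the optimal anisotropy threshold $\pi/2$, and a time weight removes this restriction. For the Eulerian identity, the flow is ill-posed.

**Limitations and future directions.** We do not decide the endpoint $\Lambda=\pi/2$. The threshold is a worst-case statement, and many velocities above it converge by (b) or (c). The rates in (4) are not optimized and can deteriorate exponentially in $L$. Our analysis concerns exact gradient flow in $L^2$, and we report no experiments. It does not account for finite steps, noise, or the coupling between diagonal and off-diagonal values in a shared network.

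## A Additional reminders

**The spaces on a fiber.** Fix $(x,s)$ with $T=1-s>0$. For $r=t-s\in[0,T]$, put
$$X(r)=\Phi^\star(x,s,s+r),\qquad k(r)=\rho(x,s,s+r),\qquad y(\tau,r)=\Phi_\tau(x,s,s+r)-X(r).$$
Define $f(y)=v(X(r)+y,s+r)-v(X(r),s+r)$, suppressing the dependence on $r$. A prime denotes $\partial_r$ and a dot denotes $\partial_\tau$.

Since $y=r(u_\tau-u^\star)$, the $L^2$ norm of average velocities corresponds to the first of the norms
$$\|g\|_H^2=\int_0^T|g|^2\,\frac{dr}{r^2},\qquad \|g\|_V^2=\int_0^Tk|g'|^2\,dr .$$
Here $H$ is the weighted $L^2$ space and $V=\{g\in H^1((0,T);\mathbb R^d):g(0)=0\}$.

Hardy's inequality says that $\mathcal Cw(r)=r^{-1}\int_0^rw$ has norm at most $2$ on $L^2$. Together with $\|g\|_\infty^2\le2\int|g||g'|$, it gives
$$\|g\|_H\le C\|g\|_V,\qquad \|g\|_\infty^2\le C\|g\|_H\|g\|_V .\tag{5}$$
Thus $V\subset H\subset V'$ with dense inclusions. Define $\mathcal A:V\to V'$ and $\mathcal B:L^2\to V'$ by
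$$\langle\mathcal Ay,g\rangle=\int ky'\cdot g',\qquad \langle\mathcal Bh,g\rangle=\int kh\cdot g' .$$
The operator $\mathcal A$ induces a self-adjoint operator on $H$ with $\mathcal A\ge c>0$.

Constants may change from line to line. In the proof of Theorem 1, they depend on the fiber only through upper and lower bounds for $k$ and local bounds on the data. They are therefore uniform over $x$ in a compact set and $s\in[0,1)$.

**The linear equation.** For $y_0\in H$ and $F\in L^2_{\rm loc}(V')$, the equation $\dot y+\mathcal Ay=F$ has a unique solution in $L^2_{\rm loc}(V)\cap H^1_{\rm loc}(V')\subset C(H)$ (Lions and Magenes, 1972, Chapter 3). It is given by Duhamel's formula and satisfies
$$\frac{d}{d\tau}\|y\|_H^2+\|y\|_V^2\le\|F\|_{V'}^2 .\tag{6}$$
By the spectral theorem and (5), the operator $e^{-\tau\mathcal A}$ has norm at most $C\tau^{-1/4}$ from $H$ to $L^\infty$, and at most $C\tau^{-3/4}$ from $V'$ to $L^\infty$. Hence, for $0<\tau-\tau_0\le1$,
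$$\|y(\tau)\|_\infty\le C(\tau-\tau_0)^{-1/4}\|y(\tau_0)\|_H+C\sup_{[\tau_0,\tau]}\|F\|_{V'} .\tag{7}$$

**The LSD equation.** Varying $u$ in the direction $g/r$, for $g\in V$, gives the weak form $\langle\dot y,g\rangle+\int kR^{\rm L}\cdot g'=0$. Equivalently,
$$\dot y+\mathcal Ay=\mathcal Bf(y)+G,\tag{8}$$
where $G=\mathcal B[(v_\tau-v)(X+y,s+r)]$.

The right side of (8) is Lipschitz from $H$ to $V'$, uniformly for bounded $\tau$. By (6), Picard iteration is a contraction in $C(H)$ on short intervals whose length does not depend on $y_0$. So there is a unique global solution in the class above. The same is true when $G$ is any prescribed element of $L^2_{\rm loc}(V')$.

Finally, for $y\in V$ and $R=y'-f(y)$, Grönwall's inequality gives
$$|y(r)|\le e^L\int_0^r|R|,\qquad\text{and hence}\qquad\|y\|_V\le C\|R\|_{L^2}.\tag{9}$$

## B Main proofs

### B.1 Convergence of LSD and TVM

Case 2 of Theorem 1 follows from a stability estimate for a general forcing term.

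**Proposition 1.** *Under (a), (b) or (c), every solution of (8) with $G\in L^2_{\rm loc}(V')$ satisfies, for $\tau\ge\tau_0$,*
$$\|y(\tau)\|_H^2\le Ce^{-\gamma(\tau-\tau_0)}\|y(\tau_0)\|_H^2+C\int_{\tau_0}^\tau e^{-\gamma(\tau-\sigma)}\|G(\sigma)\|_{V'}^2\,d\sigma .\tag{10}$$

*Proof of Theorem 1, case 2.* By Assumption 3, $\|G\|_{V'}$ is bounded. So (10) bounds $\|y\|_H$, and (7) then bounds $\|y(\tau)\|_\infty$ for $\tau\ge1$.

It follows that $\Phi_\tau(K\times\Delta)$ lies in a fixed compact set $K'$ for $\tau\ge1$. For these times, $\|G(\tau)\|_{V'}\le C\varepsilon_{K'}(\tau)$. Apply (10) with $\tau_0=1$, and then (7) on $[\tau-1,\tau]$. After decreasing $\gamma$, this gives (4). ∎

*Proof of Proposition 1 under (c).* For $p\le r$ we have $k(r)\le e^{-2L(r-p)}k(p)$, so
$$\sqrt{k(r)}\,|y(r)|\le\int_0^re^{-L(r-p)}\sqrt{k(p)}\,|y'(p)|\,dp .$$
Young's convolution inequality gives $L\|\sqrt k\,y\|_{L^2}\le(1-e^{-L})\|y\|_V$. Testing (8) against $y$ yields
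$$\tfrac12\tfrac d{d\tau}\|y\|_H^2\le-e^{-L}\|y\|_V^2+\|G\|_{V'}\|y\|_V .$$
Together with (5), this proves (10). ∎

*Proof of Proposition 1 under (b).* Choose $x_0$ with $\Phi^\star(x_0,0,s)=x$, and define the diffeomorphisms
$$\psi_r(z)=\Phi^\star(x_0+z,0,s+r)-X(r).$$
The symmetric matrix $\nabla\Phi^\star(\cdot,0,t)$ has singular values in $[e^{-L},e^L]$ and equals $I$ at $t=0$. By continuity, its eigenvalues lie in that interval. Thus $\psi_r^{-1}=\nabla h_r$ for a function $h_r$ with $h_r(0)=0$, $\nabla h_r(0)=0$, and Hessian between $e^{-L}I$ and $e^LI$.

The functional $\mathcal W(y)=\int h_r(y)\,r^{-2}dr$ is $C^1$ on $H$, with gradient $z=\psi_r^{-1}(y)$. It is comparable to both $\|y\|_H^2$ and $\|z\|_H^2$. Since $\partial_r\psi_r=f(\psi_r)$, we have $y'-f(y)=\nabla\psi_r(z)z'$. In particular $\|z\|_V\le C\|y\|_V$.

The chain rule $\frac d{d\tau}\mathcal W(y)=\langle\dot y,z\rangle$ follows by mollifying $y$ in $\tau$: the derivatives converge strongly in $L^2(V')$, and the corresponding functions $z$ converge weakly in $L^2(V)$. Therefore
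$$\tfrac d{d\tau}\mathcal W\le-e^{-L}\|z\|_V^2+\|G\|_{V'}\|z\|_V\le-\gamma\mathcal W+C\|G\|_{V'}^2 ,$$
which proves (10). ∎

### B.2 The threshold $\pi/2$

We now prove Proposition 1 under (a). The first lemma bounds an angle by a quadratic inequality, a form that is preserved under integration.

**Lemma 1.** *Let $\xi$ be an absolutely continuous curve in $\mathbb R^d$ with endpoints $\xi_0,\xi_1$. Suppose that $|\xi'|\le\ell|\xi|$, where $\ell\ge0$ and $\int\ell\le\theta<\pi/2$. Then*
$$2\,\xi_0\cdot\xi_1\ge\cos\theta\,\big(|\xi_0|^2+|\xi_1|^2\big).\tag{11}$$

*Proof.* By Grönwall's inequality, $\xi$ vanishes everywhere or nowhere. Assume the latter. Let $p=\log(|\xi_1|/|\xi_0|)$, and let $\vartheta$ be the angle between $\xi_0$ and $\xi_1$. We have
$$\big((\log|\xi|)'\big)^2+\big|(\xi/|\xi|)'\big|^2=|\xi'|^2/|\xi|^2\le\ell^2,$$
so Minkowski's inequality gives $p^2+\vartheta^2\le\theta^2$. Hence
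$$\log\frac{\cos\vartheta}{\cos\theta}=\int_\vartheta^\theta\tan\sigma\,d\sigma\ge\frac{\theta^2-\vartheta^2}2\ge\frac{p^2}2\ge\log\cosh p .$$
The inequality $\cos\vartheta\ge\cos\theta\cosh p$ is (11). ∎

**Lemma 2.** *Assume (a), and let $\lambda\in[0,1]$. Suppose that $y\in L^2(\mathbb R;V)$ solves*
$$\dot y+\mathcal Ay=\lambda\mathcal Bf(y)+G\tag{12}$$
*on $\mathbb R$, with $G\in L^2(\mathbb R;V')$. Then $\|y\|_{L^2(V)}\le C_0\|G\|_{L^2(V')}$, where $C_0$ does not depend on $\lambda$.*

*Proof.* We treat $\lambda=1$. For smaller $\lambda$, multiply $f$, $a$ and $\ell$ below by $\lambda$; all bounds remain valid.

**Step 1: transport to the midpoint.** By (a), there are a continuous $a$ and a function $\ell\ge0$ with
$$\|\nabla f-a(r)I\|\le\ell(r),\qquad\int_0^T\ell\le2\theta,$$
where $\theta<\pi/4$ and the bound on $|a|$ do not depend on the fiber. Choose $r_0$ such that $\ell$ has integral at most $\theta$ on each side of $r_0$. Let $\psi_r$ be the flow of $f$ from $r_0$ to $r$. It fixes $0$, and both $\psi_r$ and its inverse are $e^L$-Lipschitz. Put
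$$\beta(r)=\exp\int_{r_0}^ra,\qquad z=\psi_r^{-1}(y),\qquad R=y'-f(y)=\nabla\psi_r(z)\,z' .$$
Then $z\in L^2(\mathbb R;V)$, and $|z'|$ is comparable to $|R|$.

For fixed $z_1,z_2$, the curve $\xi(r)=(\psi_r(z_1)-\psi_r(z_2))/\beta(r)$ satisfies $|\xi'|\le\ell|\xi|$ and $\xi(r_0)=z_1-z_2$. Apply Lemma 1, both directly and in the limit $z_1\to z_2$. At each $r$, inequality (11) then holds for the two pairs
$$\Big(\frac{y(\tau)-y(\sigma)}\beta,\ z(\tau)-z(\sigma)\Big)\qquad\text{and}\qquad\Big(\frac R\beta,\ z'\Big).\tag{13}$$

**Step 2: two inner products.** With hats denoting the unitary Fourier transform in $\tau$, define
$$[p,q]_0=\int_0^T\!\!\int_{\mathbb R}k\beta\;p\cdot q\,d\tau\,dr,\qquad [p,q]_{1/2}=\int_0^T\frac{\beta}{r^2}\int_{\mathbb R}|\omega|\,\hat p\cdot\overline{\hat q}\,d\omega\,dr .$$
By Plancherel's theorem,
$$[p,q]_{1/2}=\frac1{2\pi}\int_0^T\frac\beta{r^2}\iint\frac{(p(\tau)-p(\sigma))\cdot(q(\tau)-q(\sigma))}{(\tau-\sigma)^2}\,d\tau\,d\sigma\,dr .\tag{14}$$
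Equation (12) gives $\dot y\in L^2(V')$, and so
$$\int|\omega|\,\|\hat y\|_H^2\,d\omega\le\|\dot y\|_{L^2(V')}\|y\|_{L^2(V)}<\infty .$$
Thus $y/\beta$ has finite $[\cdot,\cdot]_{1/2}$-norm. So does $z$, by (14) and the Lipschitz bound on $\psi_r^{-1}$.

Integrating (11) for the pairs (13) gives
$$[p,q]\ge\tfrac12\cos\theta\,(\|p\|^2+\|q\|^2)\ge\cos\theta\,\|p\|\|q\|$$
in two cases: for $(p,q)=(y/\beta,z)$ with $[\cdot,\cdot]_{1/2}$, and for $(p,q)=(R/\beta,z')$ with $[\cdot,\cdot]_0$.

Let $\mathcal H$ be the Fourier multiplier $i\,\mathrm{sgn}\,\omega$. It preserves real functions and is a skew-adjoint isometry for both inner products. Hence $q$ and $\mathcal Hq$ are orthogonal and have equal norms. Bessel's inequality gives $|[p,\mathcal Hq]|\le\sin\theta\,\|p\|\|q\|$. In both cases, therefore,
$$[p,\,q\pm\mathcal Hq]\ge(\cos\theta-\sin\theta)\,\|p\|\|q\| .\tag{15}$$
The constant is positive because $\theta<\pi/4$.

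**Step 3: the test function.** Test (12) against $g=z+\mathcal Hz\in L^2(\mathbb R;V)$. By Plancherel's theorem and (15),
$$\int\langle\dot y,g\rangle\,d\tau=[\mathcal H(y/\beta),\,z+\mathcal Hz]_{1/2}=[y/\beta,\,z-\mathcal Hz]_{1/2}\ge0 .$$
Again by (15),
$$\iint kR\cdot g'\,dr\,d\tau=[R/\beta,\,z'+\mathcal Hz']_0\ge c\,\|R\|_{L^2}^2 .$$
The sum of the two left sides is $\int\langle G,g\rangle\,d\tau\le C\|G\|_{L^2(V')}\|R\|_{L^2}$. Thus $\|R\|_{L^2}\le C\|G\|_{L^2(V')}$, and (9) finishes the proof. ∎

Lemma 2 assumes that the solution is square integrable in $\tau$. We remove this assumption by continuation in $\lambda$.

*Proof of Proposition 1 under (a).* Call $\lambda$ *stable* if, for every $G\in L^2((-1,\infty);V')$, the solution of (12) with $y(-1)=0$ belongs to $L^2((-1,\infty);V)$. By (6), the value $0$ is stable.

Suppose that $\lambda$ is stable. Cut $G$ off after a time $N$, extend $y$ and $G$ by zero before time $-1$, and apply Lemma 2. By uniqueness, the cutoff does not change the solution before time $N$. So, for every locally square integrable $G$,
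$$\|y\|_{L^2((-1,N);V)}\le C_0\|G\|_{L^2((-1,N);V')}.\tag{16}$$

A solution with parameter $\lambda'$ is also a solution with parameter $\lambda$ and forcing $G+(\lambda'-\lambda)\mathcal Bf(y)$. Moreover $\|\mathcal Bf(y)\|_{V'}\le C_1\|y\|_V$. If $|\lambda'-\lambda|\le1/(2C_0C_1)$, the extra term in (16) can be absorbed on the left. Letting $N\to\infty$ shows that $\lambda'$ is stable. The step size does not depend on $\lambda$, so $1$ is stable and (16) holds for (8).

Now let $y$ solve (8) on $[0,\infty)$ with initial value $y_0\in H$. Extend it to $[-1,0]$ by $y(\tau)=(1+\tau)e^{\tau\mathcal A}y_0$, and define $G$ there by (8). The spectral theorem gives $\|G\|_{L^2((-1,0);V')}\le C\|y_0\|_H$. Combining (16) with (6) and translating time, we obtain for all $\sigma\le\tau$
$$\|y(\tau)\|_H^2+\int_\sigma^\tau\|y\|_V^2\le C\|y(\sigma)\|_H^2+C\int_\sigma^\tau\|G\|_{V'}^2 .\tag{17}$$

Take $\tau=\tau_0+N$ and integrate (17) over $\sigma\in[\tau_0,\tau]$. Bound the resulting integral of $\|y\|_H^2$ by (5) and (17). This gives
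$$N\|y(\tau_0+N)\|_H^2\le C_2\|y(\tau_0)\|_H^2+C_2(1+N)\int_{\tau_0}^{\tau_0+N}\|G\|_{V'}^2 ,$$
with $C_2$ independent of $N$. Choose $N=2C_2$ and iterate, using (17) on the last incomplete interval. This proves (10). ∎

### B.3 The remaining objectives

*Proof of Theorem 1, case 1.* We use the characteristics of Nath et al., with a teacher that changes along them. Fix $x\in K$, $s<t$ and $\tau$. Assumptions 1 and 3 give $|v_\sigma(x,t)|\le C(1+|x|)$ for all $\sigma$.

For MeanFlow, solve
$$\frac{dS}{d\sigma}=(t-S)\rho(Y,S,t),\qquad\frac{dY}{d\sigma}=v_{\tau-\sigma}(Y,S)\frac{dS}{d\sigma},\qquad(Y,S)(0)=(x,s).$$
Since $S$ increases by at most $1$, the curve $Y$ stays in a compact set $K'$ depending only on $K$. Hence $0<t-S\le e^{-\gamma\sigma}$ and $dS/d\sigma\le Ce^{-\gamma\sigma}$.

By (1), $\Phi_{\tau-\sigma}(Y,S,t)$ is constant in $\sigma$. So $\Phi_\tau(x,s,t)=\Phi_0(Y(\tau),S(\tau),t)$, which is within $Ce^{-\gamma\tau}$ of $Y(\tau)$. Grönwall's inequality gives
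$$|Y(\tau)-\Phi^\star(x,s,S(\tau))|\le C\int_0^\tau e^{-\gamma\sigma}\varepsilon_{K'}(\tau-\sigma)\,d\sigma .$$
Finally, $|\Phi^\star(x,s,S(\tau))-\Phi^\star(x,s,t)|\le Ce^{-\gamma\tau}$. After decreasing $\gamma$, these bounds give (4).

For the Lagrangian objective, solve $dS/d\sigma=(S-s)\rho(x,s,S)$ backward from $S(\tau)=t$. Then $S>s$, and both $S-s$ and $dS/d\sigma$ are at most $Ce^{-\gamma(\tau-\sigma)}$. By (1), the curve $Y(\sigma)=\Phi_\sigma(x,s,S(\sigma))$ solves $dY/d\sigma=v_\sigma(Y,S)\,dS/d\sigma$. It stays in a fixed compact set $K'$ and starts within $Ce^{-\gamma\tau}$ of $\Phi^\star(x,s,S(0))$. Comparing it with $\Phi^\star(x,s,S(\sigma))$ by Grönwall's inequality gives (4). ∎

*Proof of Theorem 1 for EMD.* Change variables by $x=\Phi^\star(x_0,0,s)$. The Jacobian determinant $J$ lies in $[e^{-dL},e^{dL}]$. Fix $(x_0,t)$, and let $y(r)$ be the value of $\Phi-\Phi^\star$ on this trajectory at $s=t-r$.

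Then $y(0)=0$ and $R^{\rm E}=-y'$. The loss on this curve is $\frac12\int\rho J|y'|^2$, and the squared norm is $\int J|y|^2r^{-2}$. The flow is therefore $\dot y+\mathcal Ay=0$, with $k=\rho J$ and the extra factor $J$ in the norm of $H$. Appendix A applies unchanged, and (5)–(7) give (4). ∎

*Proof of Theorem 1 for LMD.* On a fiber, the loss is $\mathcal E(y)=\frac12\int k|R|^2$ with $R=y'-f(y)$. A solution is a function $y\in L^\infty_{\rm loc}(V)$ with $\dot y\in L^2_{\rm loc}(H)$ and
$$\langle\dot y,g\rangle_H=-D\mathcal E(y)[g]\qquad\text{for all }g\in V.\tag{18}$$

We use the following result (Brezis, 1973, Chapter III). Let $\mathcal F$ be proper and lower semicontinuous on $H$, with $\mathcal F+C\|\cdot\|_H^2$ convex, and let $\mathcal F(y_0)<\infty$. Then $\dot y\in-\partial\mathcal F(y)$ has a unique solution from $y_0$ with $\dot y\in L^2_{\rm loc}(H)$. Along it, $\mathcal F(y)$ is locally absolutely continuous with derivative $-\|\dot y\|_H^2$.

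By Assumption 2, $y_0\in V$. By (9), some closed ball of $V$ contains $\{\mathcal E\le\mathcal E(y_0)\}$ in its interior. Let $\mathcal F$ equal $\mathcal E$ on this ball and $+\infty$ elsewhere. It is lower semicontinuous on $H$, because the ball is weakly compact in $V$ and compact in $L^\infty$. On the ball, (5) gives
$$D^2\mathcal E(y)[g,g]=\int k|g'-\nabla f(y)g|^2-\int kR\cdot\nabla^2f(y)[g,g]\ge\tfrac12\|g\|_V^2-C\|g\|_\infty^2\ge-C\|g\|_H^2 .$$
So the cited result applies. Its solution decreases $\mathcal E$ and thus stays in the interior of the ball, where the inclusion is equivalent to (18). Uniqueness follows by enlarging the ball.

For the rate, let $g$ solve $g'-\nabla f(y)g=R$ with $g(0)=0$. Then $D\mathcal E(y)[g]=2\mathcal E$. The inequalities of Grönwall and Hardy give
$$\|g\|_H\le2e^L\|R\|_{L^2}\le2e^L(2\mathcal E/\min k)^{1/2}.$$
Using this $g$ in (18), we obtain
$$-\tfrac d{d\tau}\mathcal E=\|\dot y\|_H^2\ge\tfrac12e^{-2L}(\min k)\,\mathcal E .$$
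Thus $\mathcal E$ decays exponentially, and (9) gives (4). ∎

### B.4 Log-concave data

*Proof of Corollary 1.* The bounds on $\nabla v$ used here are standard; see Gao et al. (2024). For $t<1$, differentiating the posterior mean gives
$$\nabla v=-\frac I{1-t}+\frac t{(1-t)^3}\,\mathrm{Cov}(x_1\mid x_t=x).$$
The posterior potential has Hessian $\nabla^2\varphi+t^2(1-t)^{-2}I$. By the Brascamp–Lieb and Cramér–Rao inequalities, a potential with Hessian between $c_1I$ and $c_2I$ gives a covariance between $c_2^{-1}I$ and $c_1^{-1}I$. Hence $g_{\kappa\alpha}(t)I\preceq\nabla v\preceq g_\alpha(t)I$, where
$$g_\alpha(t)=\frac12\frac d{dt}\log\big(t^2+\alpha(1-t)^2\big),\qquad\int_0^1g_\alpha=-\frac12\log\alpha .$$
Taking $a=(g_\alpha+g_{\kappa\alpha})/2$ gives $\Lambda(v)\le\frac14\log\kappa$.

These bounds also show that $\nabla v$ is bounded and tends uniformly to $I$ as $t\to1$. Since $\mathbb E[v(x_t,t)-x_t]=(1-t)\mathbb Ex_1$, it follows that $v(x,t)\to x=v(x,1)$ locally uniformly. So Assumption 1 holds. ∎

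### B.5 Failure above the threshold

**The linearized flow.** Let $M(r)=\nabla\Phi^\star(x,s,s+r)$. The linearization of (8) at zero, with $G=0$, is $\dot y+\mathcal A_vy=0$, where
$$\langle\mathcal A_vy,g\rangle=\int kM(M^{-1}y)'\cdot g' .$$
This is an isomorphism from $V$ to $V'$.

Identify $L^2(0,T)$ with $H$ through $w\mapsto rw$. Since $\langle rw,g\rangle_H=\int\mathcal C^*w\cdot g'$, the restriction of $\mathcal A_v^{-1}$ to $H$ becomes the bounded operator
$$\mathcal K=M\,\mathcal C\,(kM)^{-1}\mathcal C^* .$$
For a solution $y=rw$ of the linearized flow, we therefore have
$$\tfrac d{d\tau}(\mathcal Kw)=-w .\tag{19}$$
Conversely, an eigenvector $w$ of $\mathcal K$ with eigenvalue $\nu\neq0$ gives the solution $e^{-\tau/\nu}rw$. We complexify when discussing spectra.

**Lemma 3.** *Let $T=1$ and $M=e^{nq}U$. Assume that $q$ is continuous and strictly increasing, and that $U$ is a continuous path of invertible matrices with $U(0)=I$. If $U(1)$ has an eigenvalue with negative real part, then for large $n$ so does $\mathcal K$. This eigenvalue of $\mathcal K$ is isolated and has finite multiplicity.*

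*Proof.* Put $\mathcal D=e^{nq/2}\mathcal Ce^{-nq/2}$. Then $\mathcal K$ is similar to $U\mathcal D(kU)^{-1}\mathcal D^*$. The kernel of $\mathcal D$ is $r^{-1}e^{n(q(r)-q(p))/2}\mathbf 1_{p<r}$.

On $\{p<\frac12<r\}$, this kernel equals $c_na_n(r)b_n(p)$. Here $a_n$ and $b_n$ are the unit vectors of $L^2$ proportional to $r^{-1}e^{nq/2}\mathbf 1_{r>1/2}$ and $e^{-nq/2}\mathbf 1_{p<1/2}$, and
$$n^{-1}\log c_n\to\tfrac12\big(q(1)-q(0)\big).$$
By Hardy's inequality, the rest of the kernel defines an operator of norm at most $2e^{nq_*/2}$, where
$$q_*=\max\{q(\tfrac12)-q(0),\ q(1)-q(\tfrac12)\}<q(1)-q(0).$$
Thus $\mathcal D/c_n=a_n\otimes b_n+o(1)$ in operator norm, with $(a\otimes b)w=a\int bw$.

The densities $a_n^2$ and $b_n^2$ concentrate at $1$ and $0$ respectively. Hence
$$c_n^{-2}\,U\mathcal D(kU)^{-1}\mathcal D^*=k(0)^{-1}U(1)\,(a_n\otimes a_n)+o(1).$$
The leading operators are all unitarily equivalent to $k(0)^{-1}U(1)\oplus0$. Their resolvents are uniformly bounded on a small circle in the left half-plane around an eigenvalue. For large $n$, the Riesz projection of the perturbed operator for this circle therefore has the same finite nonzero rank. ∎

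Suppose that Lemma 3 applies on the fiber $(0,0)$. Rescale each interval $(0,T)$ to $(0,1)$, which leaves $\mathcal C$ unchanged. Then $\mathcal K$ depends continuously on $(x,s)$ in operator norm. So, on a neighborhood of $(0,0)$, there is a continuous family of nonzero finite-rank Riesz projections $\Pi_{x,s}$ whose eigenvalues have negative real part.

Multiplying $\rho$ by a function of $(x,s)$ only rescales $\tau$ on each fiber, which proves the last sentence of Theorem 2. We will also use that, for $G=0$, inequalities (5) and (6) give
$$\tfrac d{d\tau}\|y\|_H^2\le-c\|y\|_H^2+C\|y\|_\infty^2 .\tag{20}$$

*Proof of Theorem 2, part 1.* Let $Q_\phi$ denote the rotation by $\phi$. We have $\|\nabla v-aI\|=\sqrt{(n-a)^2+\theta^2}$, so $\Lambda(v)=\theta$. Also $M(r)=e^{nr}Q_{\theta r}$, and Lemma 3 applies because $\cos\theta<0$.

The velocity is linear, so (19) holds exactly for $w=u_\tau-u^\star$. The projection $\Pi_{x,s}w$ then solves a finite-dimensional linear equation whose eigenvalues $-1/\nu$ have positive real part. It grows exponentially unless it starts at zero.

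By density, there is a real, smooth, compactly supported $w_0$ with $\Pi_{0,0}w_0(0,0,\cdot)\ne0$. By continuity, the same holds on nearby fibers. On these fibers $\|y\|_H=\|w\|_{L^2}$ grows exponentially, and (20) forces $\limsup_{\tau\to\infty}\|y\|_\infty=\infty$. ∎

*Proof of Theorem 2, part 2.*

**Step 1: a rotation generated by symmetric matrices.** Let $Z=\mathrm{diag}(1,-1)$ and $\Omega=Q_{\pi/2}$. For $q\in[0,\frac12]$, define the traceless symmetric matrix
$$W(q)=\sqrt{12}\,\pi\,Q_{4\pi q}ZQ_{-4\pi q}.$$
The solution of $dN/dq=WN$ with $N(0)=I$ is $N(q)=Q_{4\pi q}\exp\big(q\pi(\sqrt{12}Z-4\Omega)\big)$. Since $(\sqrt{12}Z-4\Omega)^2=-4I$, we get $N(\frac12)=-I$.

Put $p(q)=1/(1+e^q)$, which is injective. By Bernstein's approximation theorem, $W$ is a uniform limit of functions
$$\widetilde W(q)=\sum_{j=0}^J\binom Jj\,p(q)^j(1-p(q))^{J-j}\,W_j$$
with traceless symmetric $W_j$. Fix one that is close enough to $W$ that both eigenvalues of its fundamental matrix $\widetilde N(\frac12)$ have negative real part.

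**Step 2: the mixture.** Let $n>\max_j\|W_j\|$. The eigenaxes of $W_j$ meet the circle $|m|^2=2n+j$ in two antipodal pairs. Give these pairs the masses $(n+j/2\pm\|W_j\|)/(2n+j)$, split equally within each pair, with the sign of the corresponding eigenvalue. This defines a symmetric probability measure $\mu_j$ with second moment $(n+j/2)I+W_j$. Set
$$\mu=2^{-J}\sum_j\binom Jj\mu_j,\qquad p_{\rm data}=\mu*\mathcal N(0,I).$$

Write $\sigma_t^2=(1-t)^2+t^2$ and $q(t)=t^2/(2\sigma_t^2)$. The function $q$ increases strictly from $0$ to $\frac12$. Given $x_t=x$, the mixture center $m$ has law proportional to $\exp(t\,x\cdot m/\sigma_t^2-q|m|^2)\,\mu(dm)$. Gaussian conditioning gives
$$v=\frac{\partial_t\sigma_t}{\sigma_t}\,x+\frac{1-t}{\sigma_t^2}\,\mathbb E[m\mid x_t=x],\qquad\nabla v=\frac{\partial_t\sigma_t}{\sigma_t}\,I+\frac{dq}{dt}\,\mathrm{Cov}(m\mid x_t=x).$$
Since $m$ is bounded, $v$ is smooth and both $\nabla v$ and $\nabla^2v$ are bounded.

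By symmetry, $v(0,t)=0$. At $x=0$ the posterior is a mixture of the $\mu_j$ with binomial weights of parameter $p(q)$. Its covariance is $(n+Jp(q)/2)I+\widetilde W(q)$. On the fiber $(0,0)$, it follows that $M=e^{nq}U$ with
$$U(t)=\sigma_t\exp\Big(\frac J2\int_0^{q(t)}p\Big)\,\widetilde N(q(t)).$$
This path does not depend on $n$, so Lemma 3 applies for large $n$.

Fix such an $n$ and a fiber near $(0,0)$. Let $\mathcal T:H\to H$ be the time-one map of (8) with $G=0$. Let $\mathcal S$ be the time-one map of its linearization at zero. The spectral radius of $\mathcal S$ exceeds $1$.

**Step 3: the derivative of $\mathcal T$.** By (6), (7) and Grönwall's inequality, the difference $\eta$ of two solutions satisfies, for $0<\tau\le1$,
$$\|\eta(\tau)\|_H\le C\|\eta(0)\|_H,\qquad\|\eta(\tau)\|_\infty\le C\tau^{-1/4}\|\eta(0)\|_H .$$
The Taylor remainder of $f$ is at most $C|\eta|^2$. It thus contributes a forcing of norm at most $C\|\eta(0)\|_H^2$ in $L^2((0,1);V')$. So $\mathcal T$ is differentiable, and $D\mathcal T(y_0)$ is the time-one map of
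$$\dot\eta+\mathcal A\eta=\mathcal B[\nabla f(y)\eta].$$
Similarly, the bound $\|\nabla f(y)-\nabla f(0)\|_\infty\le C\tau^{-1/4}\|y_0\|_H$ gives
$$\|D\mathcal T(y_0)-\mathcal S\|\le C\|y_0\|_H .\tag{21}$$

After time reversal, the adjoint equation is $\dot\phi+\mathcal A\phi=r^2k\,\nabla f(y)^\top\phi'$. Its right side has $H$-norm at most $C\|\phi\|_V$. In particular, $\phi\in L^2(D(\mathcal A))\cap H^1(H)$ away from the initial time. The backward uniqueness theorem of Bardos and Tartar (1973) says that a function in this class with $\|\dot\phi+\mathcal A\phi\|_H\le C\|\phi\|_V$ vanishes identically if it vanishes at the final time. So $D\mathcal T(y_0)^*$ is injective. Consequently $D\mathcal T^N(y_0)$ has dense range for all $N$ and $y_0$.

**Step 4: orbits that stay near zero.** We first show that $\mathcal S-e^{-\mathcal A}$ is compact. Its value at $\eta_0$ is obtained by solving the linearized equation from zero with forcing $\mathcal B[\nabla f(0)e^{-\tau\mathcal A}\eta_0]$. Let $\eta_0$ tend weakly to zero in $H$. Since $V$ embeds compactly in $L^2$, this forcing tends to zero for each $\tau>0$. By dominated convergence it tends to zero in $L^2((0,1);V')$, which proves compactness.

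Since $\|e^{-\mathcal A}\|\le1$, the spectrum of $\mathcal S$ outside the closed unit disk is discrete. We may therefore split $H=H_+\oplus H_-$ into invariant subspaces, with $H_+\neq\{0\}$, and choose equivalent norms such that
$$\|\mathcal S\eta\|\ge\lambda_+\|\eta\|\ \text{ on }H_+,\qquad\|\mathcal S\eta\|\le\lambda_-\|\eta\|\ \text{ on }H_-,\qquad\lambda_+>\lambda_->1 .$$
Equip $H$ with the maximum of these two norms. By (21), $\mathcal T-\mathcal S$ is $\epsilon$-Lipschitz on some closed ball $B$ around zero, with $2\epsilon<\lambda_+-\lambda_-$.

Let $\eta$ be the difference of two points whose forward orbits stay in $B$. Then
$$\|\eta_+\|\le\|\eta_-\| .\tag{22}$$
Otherwise the reverse inequality would persist along the two orbits, and $\|\eta_+\|$ would grow by a factor of at least $\lambda_+-\epsilon>1$ at every step.

**Step 5: Baire category.** Let $\mathcal X=\{rw:w\in C^\infty([0,T];\mathbb R^2)\}$, with the $C^\infty$ topology on $w$. It embeds continuously and densely in $H$. The sets
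$$\mathcal X_N=\{y_0\in\mathcal X:\ \mathcal T^jy_0\in B\text{ for all }j\ge N\}$$
are closed. Suppose that $y_0$ is an interior point of $\mathcal X_N$. For each $h\in\mathcal X$ and all small $\delta$, the vector $\mathcal T^N(y_0+\delta h)-\mathcal T^Ny_0$ satisfies (22). Hence so does $D\mathcal T^N(y_0)h$. These vectors are dense in $H$ by Step 3, which contradicts $H_+\ne\{0\}$.

Thus $\bigcup_N\mathcal X_N$ is meagre. By (20), it contains every smooth initial error for which $\|y(\tau)\|_\infty\to0$. ∎

### B.6 Ill-posedness of ESD

*Proof of Theorem 3.* Write $\mathbf x=(x,s,t)$. Equation (3) reads $\partial_\tau\Phi=P\Phi$, where $P$ is a scalar linear operator acting on each component. Its formal transpose satisfies
$$e^{-in\xi\cdot\mathbf x}P^\top e^{in\xi\cdot\mathbf x}=n^2a+nP_1+P_0,\qquad a=-(t-s)^2\rho\,\xi_s(\xi_s+v\cdot\xi_x),$$
where $P_0$ and $P_1$ are differential operators independent of $n$.

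Choose $\xi_t=0$, $\xi_s=1$, and $\xi_x$ such that $v\cdot\xi_x=-2$ at the given point. On a small ball around that point, the coefficients are smooth and $a\ge a_0>0$. Fix a real nonzero $\chi\in C_c^\infty$ supported in this ball.

Let $E\in C([0,\tau_1];L^1_{\rm loc})$ be a scalar distributional solution. We claim that
$$\int E(0)\,\chi\,e^{in\xi\cdot\mathbf x}\,d\mathbf x=O(n^{1-N})\qquad\text{for every }N.\tag{23}$$

Set $b_{-1}=0$ and $b_0(\mathbf x,\sigma)=\chi e^{-a\sigma}$. For $j\ge1$, define $b_j$ by
$$(\partial_\sigma+a)b_j=-P_1b_{j-1}-P_0b_{j-2},\qquad b_j(\cdot,0)=0 .$$
By induction, $b_j$ is $e^{-a\sigma}$ times a polynomial in $\sigma$ whose coefficients are smooth and supported in $\mathrm{supp}\,\chi$. Put
$$\phi(\tau)=e^{in\xi\cdot\mathbf x}\sum_{j=0}^Nn^{-j}b_j(\mathbf x,n^2\tau).$$
Then $(\partial_\tau+P^\top)\phi=O(n^{1-N})$ uniformly, and $\phi(\tau_1)=O(e^{-a_0n^2\tau_1/2})$. The identity
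$$\int E(0)\phi(0)\,d\mathbf x=\int E(\tau_1)\phi(\tau_1)\,d\mathbf x-\int_0^{\tau_1}\!\!\int E\,(\partial_\tau+P^\top)\phi\,d\mathbf x\,d\tau$$
proves (23).

Now consider
$$E_0=\chi\sum_{j\ge1}2^{-j(m+1)}\cos(2^j\xi\cdot\mathbf x)\in C_c^m .$$
For $n=2^j$, one exponential in this series cancels the phase in (23). Every other one leaves a frequency of size at least $n|\xi|/2$. The integral in (23) therefore equals $\frac12n^{-m-1}\int\chi^2$, up to an error smaller than every power of $n$. So no nonzero multiple of $E_0$ is the initial value of a solution.

Fix a unit vector $\mathbf a\in\mathbb R^d$, and consider the initializations $u_0+\epsilon E_0\mathbf a/(t-s)$. If two values of $\epsilon$ admitted solutions, their difference would contradict the previous paragraph. Hence there is no solution for any $\epsilon$, with at most one exception. ∎
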